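\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand\R{\mathbb{R}}
\newcommand\sca[2]{\langle #1, #2 \rangle}
\newcommand\eps{\varepsilon}

\title{\LARGE \bf Structure of fuel-optimal planetary landing in an inverse-square gravity field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In uniform gravity, the throttle of a fuel-optimal landing has the Max-Min-Max form, up to singular arcs. This paper examines that law in Newtonian gravity. For flights that stay above the ground, with no pointing or state constraint imposed, it proves the Max-Min-Max form in three situations: planar pinpoint descents at suborbital speed whose duration is at most the time a surface orbit takes to sweep $3/4$ of a radian (almost thirteen minutes on the Moon), for every vehicle; monotone descents of any speed and duration to a free landing site, when the engine can be switched off; and three-dimensional flights below an explicit duration that depends on the thrust, in any smooth gravity field. It then shows that a pointing constraint destroys the law. Under a condition on the thrust-to-weight ratio, on a planet of any radius, there is an open set of initial conditions near the target from which every optimal control contains a Min-Max-Min-Max sequence. A perturbation of gravity of arbitrarily small amplitude can force any number of arcs.
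\end{abstract}

\section{Introduction}

Indirect guidance methods for powered descent rely on knowing the shape of the optimal throttle in advance: full thrust, then minimal thrust, then full thrust until touchdown. This shape is established for a flat planet with uniform gravity. A lunar descent, however, starts at orbital speed and covers hundreds of kilometers, and at its beginning the centrifugal term cancels the weight. The relevant model is then
\begin{equation}\label{eq:dyn}
\begin{cases}
\dot r = v,\\
\dot v = \frac{T}{m}u - g(r),\\
\dot m = -q\|u\|,
\end{cases}
\qquad g(r)=\mu\frac{r}{\|r\|^3},
\end{equation}
where $r\in\R^3$ is the position relative to the center of a nonrotating planet, $v$ the velocity and $m$ the mass. The constants $T,q,\mu$ are positive, and the throttle $\|u\|$ lies between two bounds $0\le u_{min}<u_{max}$.

For constant $g$, the structure of the solutions goes back to Leitmann \cite{Leitmann} and Lawden \cite{Lawden}, and to Meditch \cite{Meditch} for vertical flight. Three-dimensional landings are treated in \cite{Topcu,AP,Lu}, and a vertical atmospheric model in \cite{Menou}. Leparoux, H\'eriss\'e and Jean \cite{LHJ} obtained the Max-Min-Max or Max-Singular-Max form under thrust pointing and glide-slope constraints, showed that singular arcs are not generic over flat ground, and suggested that the structure does not depend on the details of the formulation. Recent analytical work on constrained landing \cite{FS,NS} also keeps gravity uniform; the introduction of \cite{FS} surveys the throttle profiles reported for constrained problems. The uniform gravity theory rests on one fact: the norm of the primer vector, or its analogue under a pointing constraint, is a convex function of time. In a central field this is false. Extremals of \eqref{eq:dyn} may have singular arcs \cite{Lawden}, and switchings may accumulate at the junctions with these arcs (see \cite{CCC} and the references therein). A bound on the number of switchings must therefore use the fact that the trajectory is a landing. We know of no such bound for nonvertical landings in a central field.

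The aim of this paper is to prove the Max-Min-Max law for \eqref{eq:dyn}, and to identify what breaks it. Let $R$ be the radius of the planet and $t_f$ the landing time, and set
\[
g_0=\frac{\mu}{R^2},\qquad \nu_0=\sqrt{g_0/R},\qquad V_0=\sqrt{g_0R},\qquad \rho=\|r\|,\qquad A_f=\frac{Tu_{max}}{m(t_f)}.
\]
Thus $\nu_0$ and $V_0$ are the angular rate and the speed of a circular orbit at ground level. We call a trajectory a \emph{suborbital descent} if
\begin{equation}\label{eq:sub}
\dot\rho\le0\qquad\text{and}\qquad \|v\|^2+\tfrac32\dot\rho^2<\frac\mu\rho\qquad\text{on }(0,t_f].
\end{equation}
This allows horizontal speeds up to the circular speed, including a start from a circular orbit. The minimum fuel problem with free final time is stated below as Problem~\ref{pb:1}.

\begin{theorem}\label{th:main}
Consider a locally optimal trajectory of Problem~\ref{pb:1} such that $\rho\ge R$ on $[0,t_f]$. Assume that one of the following holds.
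\begin{enumerate}
\item The problem is planar, the trajectory is a suborbital descent, and $\nu_0t_f\le 3/4$.
\item The landing site is free, $u_{min}=0$, and $\dot\rho<0$ and $r\times v\neq0$ on $(0,t_f)$.
\item $A_f\,t_f\le V_0/2$.
\end{enumerate}
Then the control has the Max-Min-Max form, without singular arc: there are $0\le t_1\le t_2<t_f$ such that, almost everywhere,
\[
\|u(t)\|=\begin{cases}u_{max}&\text{if } t\in[0,t_1)\cup(t_2,t_f],\\ u_{min}&\text{if } t\in(t_1,t_2).\end{cases}
\]
\end{theorem}

\begin{rem}
Cases 1 and 2 put no condition on the thrust-to-weight ratio or on the mass flow, and they are not perturbations of the uniform case. Their proofs rest on exact identities for the primer vector seen from a frame that turns at the local orbital rate. Case 3 extends to any smooth gravity field (Proposition~\ref{prop:short}). The hypotheses bear on the optimal trajectory itself. Nonplanar pinpoint descents from orbital speed are not covered, nor are active state constraints.
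\end{rem}

Theorem~\ref{th:main} has no pointing constraint, although this constraint is harmless in uniform gravity by \cite{LHJ}. The next result shows that it cannot be added. Problem~\ref{pb:2} is Problem~\ref{pb:1} with a pointing constraint of half-angle $\theta$ and a glide-slope constraint of angle $\gamma$.

\begin{theorem}\label{th:pointing}
Let $\theta\in(0,\frac\pi2)$ and let the initial mass $m_0$ satisfy
\begin{equation}\label{eq:tw}
Tu_{min}\cos\theta<m_0g_0<Tu_{max}\cos\theta .
\end{equation}
If $\gamma\geq0$ is small enough, the following holds.
\begin{enumerate}
\item There is a nonempty open set of initial conditions $(r_0,v_0)\in\R^6$ for which Problem~\ref{pb:2} has globally optimal solutions, and each of them contains, in this order, a Min, a Max, a Min and a Max arc.
\item For every $N$, one can add to $g$ a smooth, compactly supported gradient field of arbitrarily small supremum norm so that the same holds with at least $N$ Min arcs separated by Max arcs.
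\end{enumerate}
\end{theorem}

The open sets that we construct are small and close to the target, so these flights are short enough to satisfy the inequality of case 3. The extra arcs come from the planar singular arcs identified in \cite{LHJ}. These are exceptional in uniform gravity, but the gravity gradient turns them into new bang-bang sequences that persist on open sets.

Section~\ref{se:pb} states the problems and the optimality conditions. Section~\ref{se:gen} reduces Theorem~\ref{th:main} to excluding one configuration of the primer vector, and proves case 3. Cases 1 and 2 are proved in Section~\ref{se:kepler}, and Theorem~\ref{th:pointing} in Section~\ref{se:pointing}. Section~\ref{se:num} evaluates the bounds for the Moon and Mars.

\section{Problem statement}\label{se:pb}
\subsection{Formulation}

Let $r_f$ be a landing site, with $\|r_f\|=R$, and let $e_z=r_f/R$.

\begin{problem}\label{pb:1}
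Maximize $m(t_f)$, with $t_f$ free, subject to
\[
\begin{cases}
(r,v,m)\text{ follows \eqref{eq:dyn}},\quad u_{min}\le\|u\|\le u_{max},\\
(r,v,m)(0)=(r_0,v_0,m_0),\\
(r,v)(t_f)=(r_f,0).
\end{cases}
\]
In the \emph{planar} version, $r$, $v$ and $u$ belong to $\R^2$. In the version with a \emph{free landing site}, the condition $r(t_f)=r_f$ is replaced by $\|r(t_f)\|=R$; we then write $r_f$ for the point reached.
\end{problem}

\begin{problem}\label{pb:2}
Solve Problem~\ref{pb:1} in $\R^3$, with fixed landing site, under the additional constraints
\[
\sca{e_z}{u}\ge\|u\|\cos\theta,\qquad z\ge\tan\gamma\,\|(x,y)\|,
\]
where $(x,y,z)$ are the coordinates of $r-r_f$ in an orthonormal frame $(e_x,e_y,e_z)$.
\end{problem}

Since the final mass is maximized, a lower bound on the mass only decides feasibility, and we omit it.

\subsection{Optimality conditions}

The proof of Theorem~\ref{th:main} uses optimality only through the Pontryagin Maximum Principle \cite{Cesari}. For a locally optimal solution of Problem~\ref{pb:1}, it provides a nonzero adjoint vector, which we write $(-\dot p,p,p_m)$, where $p$ is the \emph{primer vector}. It satisfies the following conditions.
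\begin{enumerate}
\item (adjoint equations) $\ddot p=-Dg(r)^{\top}p$ and $\dot p_m=T\sca pu/m^2$.
\item (maximization) For a.e.\ $t$, $u(t)$ maximizes
\[
H=-\sca{\dot p}{v}+\sca{p}{\tfrac Tm u-g(r)}-qp_m\|u\|
\]
over the control set. The maximum is zero for every $t\in[0,t_f]$.
\item (transversality) $p_m(t_f)\ge0$. If the landing site is free, $\dot p(t_f)$ is collinear with $r_f$.
\end{enumerate}

\section{General results}\label{se:gen}
\subsection{Solution of the optimal control problem}

Introduce the switching function $\Psi$ and two related quantities:
\[
\Psi=\frac Tm\|p\|-qp_m,\qquad h=\max(u_{min}\Psi,\,u_{max}\Psi),\qquad Y=\tfrac12\|p\|^2 .
\]
By the maximization condition, $u=\|u\|\,p/\|p\|$ where $p\ne0$, and $\|u\|$ equals $u_{max}$ where $\Psi>0$ and $u_{min}$ where $\Psi<0$. In particular $h=\|u\|\Psi$ a.e., and $p_m$ is nondecreasing. Differentiation and the condition $H=0$ give the classical relations
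\begin{equation}\label{eq:basic}
\dot\Psi=\frac Tm\frac{d\|p\|}{dt},\qquad \frac{d}{dt}(mp_m)=h,\qquad h=\sca{\dot p}{v}+\sca{p}{g(r)}.
\end{equation}
Thus $\dot\Psi$ has the sign of $\dot Y$ where $p\neq0$. We set $\eps=g_0/A_f$, and we assume $\rho\ge R$ until the end of Section~\ref{se:kepler}.

\begin{lem}\label{le:final}
The primer vector has finitely many zeros. If $p(t_f)=0$, then $\Psi>0$ wherever $p\ne0$. If $p(t_f)\neq0$, then
\begin{equation}\label{eq:final}
\sca{p(t_f)}{e_z}\ge\eps\|p(t_f)\|,\qquad u_{max}\Psi(t_f)=g_0\sca{p(t_f)}{e_z}>0 .
\end{equation}
\end{lem}

\begin{proof}
We have $r(t)-r_f=O((t_f-t)^2)$, so $\rho\ge R$ gives $\sca{r(t)-r_f}{e_z}\ge-O((t_f-t)^4)$. Hence
\begin{equation}\label{eq:limsup}
\operatorname*{ess\,lim\,sup}_{t\to t_f}\ \frac Tm\sca{u}{e_z}\ge g_0 .
\end{equation}
If $p(t_f)\ne0$, the thrust direction is continuous at $t_f$, and \eqref{eq:final} follows from \eqref{eq:limsup} and \eqref{eq:basic}.

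If $p(t_f)=0$, then $h(t_f)=0$ and $\Psi(t_f)=-qp_m(t_f)\le0$. A strict inequality would force $u_{min}=0$ and $u=0$ near $t_f$, contrary to \eqref{eq:limsup}. So $p_m(t_f)=0$. It follows that $p\not\equiv0$ and $p_m\le0$, and thus $\Psi>0$ wherever $p\ne0$.

In both cases $p$ is a nonzero solution of a linear second order equation, so its zeros are isolated.
\end{proof}

\subsection{Variations of $\Psi$}

\begin{lem}\label{le:turn}
If the conclusion of Theorem~\ref{th:main} fails, then \eqref{eq:final} holds and there are times $0<t_i\le t_*\le t_c\le t_l<t_f$ such that:
\begin{enumerate}
\item $\Psi(t_i)=0$ and $\dot Y\ge0$ on $[t_i,t_*]$;
\item $\Psi(t_*)\ge0$, $p(t_*)\ne0$, $\dot Y(t_*)=0$ and $\ddot Y(t_*)\le0$;
\item $\Psi(t_c)=0$ and $\dot Y(t_c)\le0$;
\item $\Psi(t_l)=0$ and $\Psi>0$ on $(t_l,t_f]$.
\end{enumerate}
\end{lem}

The times $t_i$ and $t_c$ are the ignition and cutoff of an extra Max arc, possibly reduced to a point, and $t_l$ is the last ignition.

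\begin{proof}
Let $Z=\{t\in(0,t_f):\Psi(t)\le0,\ p(t)\neq0\}$. If $Z$ is empty, there is a single Max arc. Otherwise \eqref{eq:final} holds by Lemma~\ref{le:final}. If $\Psi<0$ on $(\inf Z,\sup Z)$, the conclusion of the theorem holds. We may therefore find $t'<t''$ in $Z$ such that $\Psi$ has a nonnegative maximum over $[t',t'']$, attained at an interior point $\hat t$. As $p_m(t')>0$ and $p_m$ is nondecreasing, $p\neq0$ at every point of $[t',t_f]$ where $\Psi\ge0$.

If $\Psi(\hat t)=0$, take $t_i=t_*=t_c=\hat t$. Otherwise let $(t_i,t_c)$ be the component of $\{\Psi>0\}$ containing $\hat t$. If $\dot Y(t_i)=0$ and $\ddot Y(t_i)\le0$, take $t_*=t_i$. If not, $\dot Y>0$ just after $t_i$, and we take for $t_*$ the next zero of $\dot Y$. Finally, $t_l$ is the last zero of $\Psi$.
\end{proof}

We shall use the following Sturm comparison. If $\sca{\ddot p}{p}\ge-\|p\|^2$, then $\frac{d^2}{dt^2}\|p\|\ge-\|p\|$ where $p\neq0$. As $\dot Y(t_*)=0$, it follows that
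\begin{equation}\label{eq:cos}
\frac{\|p(t)\|}{\cos(t-t_*)}\ \text{ is nondecreasing for } 0\le t-t_*<\frac\pi2 .
\end{equation}

\subsection{Short flights in an arbitrary gravity field}

In this subsection $g$ is any $C^1$ vector field with $g(r_f)=g_0e_z$, $g_0>0$. The ground is any $C^2$ surface through $r_f$ with upward normal $e_z$ at that point. Lemmas~\ref{le:final} and~\ref{le:turn} hold with the same proofs.

\begin{prop}\label{prop:short}
Consider a locally optimal trajectory that stays above the ground, along which $\|Dg\|\le\Lambda$ for some $\Lambda>0$. If $2\Lambda A_f^2t_f^2\le g_0^2$, then the control has the Max-Min-Max form, without singular arc.
\end{prop}

\begin{proof}
Assume the contrary and apply Lemma~\ref{le:turn}. By \eqref{eq:basic}, $mp_m$ increases on $[t_l,t_f]$, and $qmp_m=T\|p\|$ at $t_l$. Together with \eqref{eq:final}, this gives
\[
\eps g_0\|p(t_f)\|\le u_{max}\Psi(t_f)\le A_f\big(\|p(t_f)\|-\|p(t_l)\|\big),
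\]
that is,
\begin{equation}\label{eq:growth}
\|p(t_l)\|\le(1-\eps^2)\|p(t_f)\| .
\end{equation}

Choose the time unit so that $\Lambda=1$, put the time origin at $t_*$, and normalize $\|p(t_*)\|=1$. The remaining duration $\tau$ satisfies $2\tau^2\le\eps^2\le1$. From $\ddot Y(t_*)\le0$ we get $\|\dot p(t_*)\|\le1$, so $\|p\|$ and $\|\dot p\|$ are at most $e^t$. Hence $\ddot Y\le2e^{2t}$ and $\dot Y\le e^{2t}-1$. With \eqref{eq:cos},
\[
\frac{\|p(t_f)\|^2}{\|p(t_l)\|^2}-1\le2\tau^2K(\tau)\le\eps^2K(\tau),\qquad K(\tau)=\frac{e^{2\tau}-1-2\tau}{2\tau^2\cos^2\tau}.
\]
By \eqref{eq:growth} the left side is at least $2\eps^2+3\eps^4$, so $K(\tau)\ge2+3\eps^2\ge2+6\tau^2$. But $K$ is increasing, with $K(1/2)<2$ and $K(1/\sqrt2)<3$. The first bound excludes $\tau\le1/2$ and the second excludes $1/2<\tau\le1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, case 3]
For the inverse-square field, $\|Dg\|\le2g_0/R$ when $\rho\geq R$. Apply Proposition~\ref{prop:short}.
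\end{proof}

\section{Specific results in the inverse-square field}\label{se:kepler}

Set $e=r/\rho$ and $\nu=\sqrt{\mu/\rho^3}$. The adjoint equation reads $\ddot p=\nu^2(3\sca pe e-p)$, and the vector $r\times\dot p-v\times p$ is constant, as one checks by differentiation \cite{Pines}. We choose units such that $R=\mu=1$. Then $\nu\le\nu_0=1$.

\subsection{The primer vector of a planar trajectory}

Orient the plane of motion and let $(e,e')$ be a direct orthonormal frame. Write
\[
v=\rho(-We+\Omega e'),\qquad p=ae-be',\qquad \dot p=\alpha e+\beta e' .
\]
Thus $W\geq0$ means descent, $a>0$ means upward thrust, and $b\Omega>0$ means that the thrust opposes the horizontal motion. Reversing the orientation changes the signs of $\Omega$, $b$ and $\beta$. Since $\dot e=\Omega e'$,
\begin{equation}\label{eq:frame}
\dot a=\alpha-\Omega b,\quad \dot b=\Omega a-\beta,\quad \dot\alpha=2\nu^2a+\Omega\beta,\quad \dot\beta=\nu^2b-\Omega\alpha,\quad \dot\nu=\tfrac32\nu W .
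\end{equation}
Let $L=\det(r,\dot p)-\det(v,p)$ be the first integral above, and $l=L/\rho$. Its definition and \eqref{eq:basic} give
\begin{equation}\label{eq:integrals}
l=\beta+\Omega a-Wb,\qquad h/\rho=-W\alpha+\Omega\beta+\nu^2a .
\end{equation}
The proofs use the variables
\[
\eta=\alpha-\nu b,\qquad \xi=\beta-\nu a,\qquad E=\|\dot p\|^2-\nu^2\|p\|^2-\tfrac32\nu^2a^2 .
\]
The vector $\eta e+\xi e'$ is the derivative of $p$ in a frame that turns at the rate $\nu$.

\begin{lem}\label{le:id}
The following identities hold:
\begin{align}
h/\rho-\nu l&=-W\eta-(\nu-\Omega)\xi,\label{eq:minus}\\
h/\rho+\nu l&=-W(\alpha+\nu b)+(\nu+\Omega)(\beta+\nu a),\label{eq:plus}\\
\dot Y&=a\alpha-b\beta=a\eta-b\xi,\label{eq:Y1}\\
\dot\xi&=-(\nu+\Omega)\eta-\dot\nu a,\qquad \dot\eta=(\nu+\Omega)\xi+3\nu^2a-\dot\nu b,\label{eq:rot}\\
\dot\eta&=\big(\Omega-\tfrac\nu2\big)\xi+\tfrac32\nu(\nu-\Omega)a+\tfrac32\nu l,\label{eq:eta}\\
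\ddot Y&=E+\tfrac92\nu^2a^2,\qquad \dot E+\nu^2\dot Y=\nu^2\big(3bl-\tfrac{15}2Wa^2\big),\label{eq:E}\\
\dddot Y+4\nu^2\dot Y&=\nu^2\big(12a\alpha-6\Omega ab-3W(b^2-2a^2)\big),\label{eq:Y3}\\
\tfrac{d}{dt}(b/\rho)&=(2\Omega a-l)/\rho .\label{eq:b}
\end{align}
\end{lem}

\begin{proof}
Identities \eqref{eq:minus}--\eqref{eq:rot} and \eqref{eq:b} follow by substitution from \eqref{eq:frame} and \eqref{eq:integrals}. Inserting $Wb=\xi+(\nu+\Omega)a-l$ in \eqref{eq:rot} gives \eqref{eq:eta}. Next, $\ddot Y=\|\dot p\|^2-\nu^2\|p\|^2+3\nu^2a^2$, and the derivatives of $\|\dot p\|^2$, $\nu^2\|p\|^2$ and $\nu^2a^2$ are respectively
\[
\nu^2(6a\alpha-2\dot Y),\qquad \nu^2\big(2\dot Y+3W(a^2+b^2)\big),\qquad \nu^2(2a\alpha-2\Omega ab+3Wa^2).
\]
This gives \eqref{eq:Y3} and
$\dot E=\nu^2\big(3a\alpha-4\dot Y-3b(Wb-\Omega a)-\frac{15}{2}Wa^2\big)$.
Since $Wb-\Omega a=\beta-l$, we obtain \eqref{eq:E}.
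\end{proof}

Consider the time $t_*$ of Lemma~\ref{le:turn}. There $\dot p$ is orthogonal to $p$ and $\ddot Y\le0$, so for some $\omega\in\R$,
\begin{equation}\label{eq:star}
(\alpha,\beta)=\omega(b,a),\qquad (\eta,\xi)=(\omega-\nu)(b,a),\qquad \omega^2\|p\|^2\le\nu^2(b^2-2a^2)\qquad\text{at }t_* .
\end{equation}
In particular, at $t_*$ we have $b\ne0$, $b^2\ge2a^2$ and $|\omega|\le\nu$. The last inequality is strict if $a\neq0$.

\subsection{Suborbital descents}

In this subsection we assume that the hypotheses of case 1 hold and that the conclusion fails. We use the times of Lemma~\ref{le:turn}, and we orient the plane so that $b(t_*)>0$. Condition \eqref{eq:sub} becomes
\begin{equation}\label{eq:sub2}
W\ge0,\qquad \Omega^2+\tfrac52W^2<\nu^2 .
\end{equation}
Hence $\dot\nu\ge0$ and $|\Omega|<\nu\le1$. All time intervals have length at most $3/4$. The ignition that precedes $t_*$ will determine the sign of $L$, and this sign will prove incompatible with the landing that follows $t_*$.

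\begin{lem}\label{le:L}
We have $L\le0$.
\end{lem}

\begin{proof}
Suppose $l>0$. At $t_*$ we have $h\geq0$, so \eqref{eq:plus} and \eqref{eq:star} give
$(\omega+\nu)\big((\nu+\Omega)a-Wb\big)>0$. Thus $a(t_*)>0$, and the inequalities
\begin{equation}\label{eq:quadrant}
a>0,\qquad \eta<0,\qquad \xi<0
\end{equation}
hold at $t_*$, with $\eta/\xi=b/a\ge\sqrt2$. We claim that they hold on $[t_i,t_*]$. It suffices to show that if they hold on $(t',t_*]$, where $t_i\le t'<t_*$, then they hold at $t'$.

On $(t',t_*]$ we have $\dot Y\ge0$, so $b\xi\le a\eta<0$ and $b>0$. By \eqref{eq:rot} and \eqref{eq:eta}, the positive function $k=\eta/\xi$ satisfies
\[
\dot k=\Omega-\frac\nu2+(\nu+\Omega)k^2+\frac{\frac32\nu(\nu-\Omega)a+\frac32\nu l+k\dot\nu a}{\xi}\le\frac12+2k^2 .
\]
So the derivative of $\arctan 2k$ is at most $1$. Since $\arctan 2\sqrt2>3/4$, the function $k$ has a positive lower bound on $(t',t_*]$.

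If $a(t')=0$, then $\xi=l+Wb>0$ at $t'$, which is impossible. So $a(t')>0$. If $\xi(t')=0$, then $\dot Y(t')\ge0$ forces $\eta(t')=0$, and \eqref{eq:eta} gives $\dot\eta(t')>0$, which is also impossible. So $\xi(t')<0$, and $\eta(t')<0$ by the bound on $k$. This proves the claim.

At $t_i$ we have $h=0$. The left side of \eqref{eq:minus} is then negative, whereas the right side is positive by \eqref{eq:quadrant}.
\end{proof}

\begin{lem}\label{le:b}
On $[t_*,t_f]$ we have $b>0$ and $\Omega\ge0$.
\end{lem}

This lemma says that the primer vector has no time to turn through the vertical. Its proof, which is where the value $3/4$ comes from, is given in the Appendix. The next three lemmas describe the motion on $[t_*,t_f]$ according to the signs of $a$ and $\beta$.

\begin{lem}\label{le:up}
At any time of $[t_*,t_f]$ where $a\ge0$ and $\beta=0$, we have $\dot\beta>0$.
\end{lem}

\begin{proof}
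We first show that $E(t)\le0$ for all $t\in[t_*,t_f]$. Let $\varphi$ solve $\ddot\varphi+\nu^2\varphi=0$ with $\varphi(t)=1$ and $\dot\varphi(t)=0$. Since $\nu\le1$ and $t-t_*<\pi/2$, we have $\varphi>0$ and $\dot\varphi\ge0$ on $[t_*,t]$. By \eqref{eq:E} and Lemmas~\ref{le:L} and~\ref{le:b},
\[
\frac{d}{dt}\big(\varphi E-\dot\varphi\dot Y\big)=\varphi(\dot E+\nu^2\dot Y)-\dot\varphi(\ddot Y-E)\le0 .
\]
Hence $E(t)\le\varphi(t_*)E(t_*)\le\varphi(t_*)\ddot Y(t_*)\le0$. In particular $\alpha^2\le\nu^2(b^2+\frac52a^2)$.

If $\beta=0$ and $a\ge0$, then $l\le0$ gives $0\le\Omega a\le Wb$. Therefore, by \eqref{eq:sub2},
\[
\Omega^2\alpha^2\le\nu^2b^2\big(\Omega^2+\tfrac52W^2\big)<\nu^4b^2,
\]
and $\dot\beta=\nu^2b-\Omega\alpha>0$.
\end{proof}

\begin{lem}\label{le:down}
Let $t_*\le t'<t''\le t_f$. If $a<0$ on $(t',t'')$ and $\eta(t')\le0\le\xi(t')$, then $\xi>0$ on $(t',t'']$.
\end{lem}

\begin{proof}
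Fix $t\in(t',t'']$. For $s\in[t',t]$, set $\varphi(s)=\int_s^t(\nu+\Omega)$, so that $0\le\varphi\le 3/2<\pi/2$. By \eqref{eq:rot}, on $(t',t)$,
\[
\frac{d}{ds}\big(\xi\cos\varphi-\eta\sin\varphi\big)=-\dot\nu a\cos\varphi+(\dot\nu b-3\nu^2a)\sin\varphi>0 .
\]
The differentiated function is nonnegative at $t'$ and equals $\xi(t)$ at $t$.
\end{proof}

\begin{lem}\label{le:neg}
Let $t_*<t'\le t_f$. If $a>0$ and $\beta<0$ on $[t_*,t')$, then $\dot Y<0$ on $(t_*,t']$.
\end{lem}

\begin{proof}
By \eqref{eq:star}, $\omega<0$ and $\alpha(t_*)<0$. Then \eqref{eq:Y3} gives $\dddot Y(t_*)<0$, so $\dot Y<0$ just after $t_*$. Suppose that $\dot Y$ has a first zero $t''\in(t_*,t']$.

On $(t_*,t'')$ we have $a\alpha=\dot Y+b\beta<0$, so $\alpha<0$. The derivative of $a/b$ is $(b\alpha+a\beta-\Omega\|p\|^2)/b^2<0$, so the inequality $b^2\ge2a^2$ persists. The right side of \eqref{eq:Y3} is therefore negative on $(t_*,t'')$.

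Let $\varphi$ solve $\ddot\varphi+4\nu^2\varphi=0$ with $\varphi(t'')=0$ and $\dot\varphi(t'')=-1$. It is positive on $[t_*,t'')$, because $t''-t_*<\pi/2$. Integration by parts gives the contradiction
\[
0>\int_{t_*}^{t''}\varphi\,(\dddot Y+4\nu^2\dot Y)\,dt=-\varphi(t_*)\ddot Y(t_*)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, case 1]
Let $\zeta=\beta-\nu\min(a,0)$. This continuous function equals $\beta$ where $a\ge0$ and $\xi$ where $a\le0$. At $t_f$ we have $v=0$, and $a>0$ by \eqref{eq:final}, so
\begin{equation}\label{eq:zetaf}
\zeta(t_f)=\beta(t_f)=L\le0 .
\end{equation}

We first find $t_b\in[t_*,t_f)$ such that $\zeta(t_b)\ge0$, with $a>0$ on $[t_*,t_b]$ if $t_b>t_*$. If $\zeta(t_*)\ge0$, take $t_b=t_*$. Otherwise $a>0$ and $\beta<0$ at $t_*$, since $a\le0$ would give $\zeta=(\omega-\nu)a\ge0$. Let $[t_*,t_b)$ be the maximal subinterval of $[t_*,t_f)$ on which these two inequalities hold. By Lemma~\ref{le:neg}, $\dot Y<0$ on $(t_*,t_b]$. As $\Psi(t_f)>\Psi(t_l)$, we have $t_b<t_f$. If $a(t_b)=0$, then $\dot Y(t_b)=-b\beta\ge0$, which is false. So $a(t_b)>0$ and $\zeta(t_b)=\beta(t_b)=0$.

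Let $[t_b,t_e]$ be the maximal interval starting at $t_b$ on which $\zeta\ge0$. Suppose $t_e<t_f$, so that $\zeta(t_e)=0$.
\begin{itemize}
\item If $a(t_e)\ge0$, Lemma~\ref{le:up} gives $\zeta\ge\beta>0$ just after $t_e$, contrary to maximality.
\item If $a(t_e)<0$, let $t'$ be the left end of the component of $\{a<0\}\cap[t_*,t_f]$ containing $t_e$. Then $t'\in[t_b,t_e]$, so $\xi(t')=\zeta(t')\ge0$. If $t'=t_*$, then $\eta(t')\le0$ by \eqref{eq:star}. If not, $\dot a(t')\le0$, and again $\eta=\dot a-(\nu-\Omega)b\le0$ at $t'$. Lemma~\ref{le:down} gives $\zeta>0$ just after $t_e$, contrary to maximality.
\end{itemize}
Hence $\zeta\ge0$ on $[t_b,t_f]$. So $\beta\geq0$ near $t_f$, and $\beta(t_f)=0$ by \eqref{eq:zetaf}. This contradicts $\dot\beta(t_f)=\nu^2b>0$.
\end{proof}

\subsection{Free landing site}

\begin{proof}[Proof of Theorem~\ref{th:main}, case 2]
By transversality, the constant vector $r\times\dot p-v\times p$ is zero. Its scalar product with $r$ shows that $p$ lies in the plane spanned by $r$ and $v$. So $r\times v$ has a constant direction and the motion is planar, with $l=0$. Orient the plane so that $\Omega>0$ on $(0,t_f)$, and recall that $W>0$ there. From $\beta=Wb-\Omega a$, \eqref{eq:frame} and \eqref{eq:integrals}, we obtain
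\begin{equation}\label{eq:free}
W\dot a=(\nu^2-\Omega^2)a-\frac h\rho,\qquad a\dot\beta-\beta\dot a=\frac{bh}{\rho},\qquad W\dot Y=\nu^2a^2-\beta^2-\frac{ah}\rho .
\end{equation}

Assume that the conclusion fails and apply Lemma~\ref{le:turn}. Since $u_{min}=0$, we have $h\ge0$. By the first identity, if $a\le0$ at some time of $(0,t_f)$, then $a\le0$ afterwards, contrary to \eqref{eq:final}. So $a>0$ on $(0,t_f]$, and $|\omega|<\nu(t_*)$ in \eqref{eq:star}.

Suppose $b(t_*)>0$. Then $b>0$ on $[t_*,t_f]$ by \eqref{eq:b}. By the second identity, $\beta/a$ is nondecreasing on this interval, from the value $\omega$ to the value $0$. Thus $|\beta/a|\le|\omega|<\nu$ at $t_c$. As $h(t_c)=0$, the third identity gives $\dot Y(t_c)>0$, a contradiction.

Suppose $b(t_*)<0$. Reverse the orientation, so that $b(t_*)>0$ and $\Omega<0$. Then $\eta<0$ and $\xi<0$ at $t_*$. If $\xi<0$ on $(t',t_*]$ with $t'\ge t_i$, then $\dot\eta>0$ there by \eqref{eq:eta}. Hence $\eta(t')<0$, and $b\xi\le a\eta<0$ at $t'$ shows that $\xi(t')\neq0$. It follows that $\eta<0$ and $\xi<0$ on $[t_i,t_*]$. At $t_i$, the left side of \eqref{eq:minus} is zero and the right side is positive, a contradiction.
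\end{proof}

\section{Structure of the optimal control with a pointing constraint}\label{se:pointing}

We prove Theorem~\ref{th:pointing} by studying flights of duration of order $\delta\ll1$. We return to physical units and rescale time, $r-r_f$, $v$ and $m$ by $\delta$, $\delta^2$, $\delta$ and $m_0$ respectively, keeping the same letters. Following \cite{AP,ACB}, we also relax the control set to the compact convex set
\begin{equation}\label{eq:relax}
\|u\|\le\sigma,\qquad u_{min}\le\sigma\le u_{max},\qquad \sca{e_z}{u}\ge\sigma\cos\theta .
\end{equation}
Set $c=T/m_0$ and $A=cu_{max}$. The \emph{relaxed problem} is to minimize $J=c\int_0^{t_f}\sigma\,dt$ subject to \eqref{eq:relax}, to $r(t_f)=v(t_f)=0$, and to
\begin{equation}\label{eq:scaled}
\ddot r=\frac cm u-g_0e_z+\delta^2F_\delta(r),\qquad \dot m=-\frac{\delta q}{m_0}\sigma,\qquad m(0)=1 .
\end{equation}
It has no state constraint, but we require $t_f\le T_0$ for a large constant $T_0$. As $\delta\to0$, the field $F_\delta$ converges with all its derivatives, locally uniformly, to
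\[
F(r)=\nu_0^2(-x,-y,2z)+\nabla\Phi(r).
\]
Here $\Phi=0$ for the first assertion of the theorem. For the second, $\Phi$ will be smooth, compactly supported and even in $y$; it represents a perturbation of gravity of amplitude $O(\delta^2)$.

Let $S(p)$ be the maximum of $\sca p{\cdot}$ over the unit vectors of the pointing cone. If $p$ is not a nonpositive multiple of $e_z$, this maximum is attained at a unique vector $D(p)$, which is $p/\|p\|$ when $p$ lies in the cone (see \cite{LHJ}). For given $\sigma$, the vector $u=\sigma D(p)$ is then the only maximizer of $\sca pu$ under \eqref{eq:relax}. Outside the cone, $S(p)=\sin\theta\,\|(p_x,p_y)\|+\cos\theta\,p_z$.

\subsection{Singular arcs in uniform gravity}

Set $d=(\sin\theta,0,\cos\theta)$, $d'=(\cos\theta,0,-\sin\theta)$, $t_s=\cot\theta$, and
\[
\bar p(t)=d+(t_s-t)d'=\Big(\frac1{\sin\theta}-t\cos\theta,\ 0,\ t\sin\theta\Big).
\]
On $[0,t_s]$ we have $D(\bar p)=d$ and $S(\bar p)=1$. For $t>t_s$ we have $S(\bar p)>1$. The function
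\[
V(t)=g_0\bar p_z(t)-A\big(S(\bar p(t))-1\big)
\]
is concave, vanishes at $0$ and is positive on $(0,t_s]$. It tends to $-\infty$ because $S(\bar p)\ge\bar p_z$ and $A>g_0$. Let $\bar t>t_s$ be its positive zero, and take $T_0>\bar t$.

Choose a throttle $\bar\sigma$ that is arbitrary on $[0,t_s]$ and equal to $u_{max}$ afterwards. Let $\bar r$ be the solution of \eqref{eq:scaled} with $\delta=0$ and $u=\bar\sigma D(\bar p)$ that comes to rest at the origin at time $\bar t$. Let $(\bar r_0,\bar v_0)$ be its initial condition. Both $V$ and $\sca{d'}{\dot{\bar r}}$ have the derivative $g_0\sin\theta+A\sca{d'}{D(\bar p)}$ and vanish at $\bar t$. They are thus equal, and
\begin{equation}\label{eq:X}
\sca{d'}{\bar v_0}=0,\qquad \sca{d'}{\bar r(t)}=X(t):=-\int_t^{\bar t}V ,
\end{equation}
whatever the choice of $\bar\sigma$.

\begin{lem}\label{le:flat}
For $\delta=0$ and the initial condition $(\bar r_0,\bar v_0)$, the trajectory $\bar r$ solves the relaxed problem. Every solution satisfies $t_f=\bar t$, $u=\sigma D(\bar p)$, $\sigma=u_{max}$ on $(t_s,\bar t)$, and
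\begin{equation}\label{eq:moments}
\int_0^{t_s}\ell\,(\sigma-\bar\sigma)\,dt=0\qquad\text{for every affine function }\ell .
\end{equation}
\end{lem}

\begin{proof}
Consider an admissible trajectory of duration $\lambda\bar t$, and set $p(t)=\bar p(t/\lambda)$. Since $S(p)\ge1$, we have $c\sigma\ge c\sca pu-A(S(p)-1)=\sca{p}{\ddot r}+V(t/\lambda)$. Integrating by parts and using \eqref{eq:X}, we get
\[
J\ge\Big(\lambda+\frac1\lambda\Big)\int_0^{\bar t}V\,dt-\sca{d}{\bar v_0}.
\]
The right side is minimal only at $\lambda=1$, and $\bar r$ achieves equality. Equality forces $u=\sigma D(\bar p)$, and $\sigma=u_{max}$ where $S(\bar p)>1$. The two terminal conditions in the direction $d$ then give \eqref{eq:moments}.
\end{proof}

\subsection{Effect of the gravity gradient}

The gravity gradient selects one throttle among the solutions of Lemma~\ref{le:flat}. We choose $\bar\sigma$ to be that one. Let $t_a=\min(t_s,1/\sin2\theta)$ and
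\[
\chi_0(t)=\frac{\nu_0^2\sin2\theta}{4}\;t\,(t-t_a)\Big(t+t_a-\frac{2}{\sin2\theta}\Big).
\]
On $[0,t_s]$ this cubic is nonnegative and vanishes only at $0$ and $t_a$. Moreover
\[
\ddot\chi_0=\nu_0^2(3t\sin\theta\cos\theta-1)=\nu_0^2(2\bar p_z\cos\theta-\bar p_x\sin\theta).
\]

For the first assertion of the theorem, let $\chi_1=\chi_0$. For the second, let $\chi_1$ be a smooth nonnegative function on $[0,t_s]$ that agrees with $\chi_0$ outside a compact subinterval of $(0,t_a)$ and has exactly $N$ further zeros. As $X$ is smooth with $\dot X>0$ on $(0,t_s)$, there is a smooth function $\phi$ such that $(t_s-t)\phi'(X(t))=\ddot\chi_1-\ddot\chi_0$. We take $\Phi(r)=\sca dr\,\phi(\sca{d'}r)$, multiplied by a radial cutoff equal to $1$ near all the solutions of Lemma~\ref{le:flat}. In both cases, along each of these solutions,
\begin{equation}\label{eq:chi}
\sca{DF(r(t))\,\bar p(t)}{d}=\ddot\chi_1(t)\qquad\text{on }[0,t_s].
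\end{equation}

Let $\chi=\chi_1-\kappa$, where $\kappa>0$ is a small regular value of $\chi_1$. Then $\chi$ has finitely many zeros, all simple, and at least two of them lie in $(0,t_s)$. On $[0,t_s]$ we set
\[
\bar\sigma=u_{max}\ \text{ where }\chi>0,\qquad \bar\sigma=u_{min}\ \text{ where }\chi<0 .
\]
Thus $\bar\sigma$ has a short Min arc around each zero of $\chi_1$. Without these arcs, the vertical acceleration would be at least $a_0=A\cos\theta-g_0$, which is positive by \eqref{eq:tw}. We can therefore fix $\kappa$ so small that
\begin{equation}\label{eq:above}
\bar z(t)\ge\tfrac13a_0(\bar t-t)^2\qquad\text{on }[0,\bar t].
\end{equation}

\begin{lem}\label{le:select}
Let $\delta_n\to0^+$, and take initial conditions within distance $\delta_n^2$ of $(\bar r_0,\bar v_0)$. For large $n$ the relaxed problem has solutions. For any choice of solutions, the final times tend to $\bar t$ and the trajectories tend uniformly to $\bar r$. For large $n$, we have $\|u_n\|=\sigma_n$ a.e., and $\sigma_n=\bar\sigma$ a.e.\ outside any given neighborhood of the finite set $\{\chi=0\}\cup\{t_s\}$.
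\end{lem}

\begin{proof}
It suffices to argue along subsequences. We drop the index on $\delta$.

\emph{Existence and convergence.} By \eqref{eq:tw}, the hovering control $u=g_0e_z/c$ is interior to the set of vectors $u$ allowed by \eqref{eq:relax}. Extend $\bar r$ by an arbitrarily short hover, and perturb the control during the hover by small affine functions of time. For $\delta=0$ the final position and velocity are an invertible linear function of these six parameters. By Brouwer's theorem, an exact landing is still possible for large $n$. Solutions then exist by Filippov's theorem \cite{Cesari}, and the upper limit of their costs is at most the cost of $\bar r$. The controls $(u_n,\sigma_n)$ converge weakly and the trajectories uniformly. The limit is one of the solutions of Lemma~\ref{le:flat}; we call its throttle $\sigma$.

\emph{The multipliers.} The Maximum Principle gives a primer vector $p_n$ with $\ddot p_n=\delta^2DF_\delta(r_n)p_n$, a cost multiplier $\lambda_n\geq0$, and a mass adjoint that vanishes at the final time. Normalize $\|p_n(0)\|+\|\dot p_n(0)\|+\lambda_n=1$. The switching function satisfies
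\begin{equation}\label{eq:psin}
\Psi_n=S(p_n)-\lambda_n+O(\delta),\qquad \dot\Psi_n=\frac1{m_n}\frac{d}{dt}S(p_n).
\end{equation}
The Hamiltonian is linear in $(u,\sigma)$, so the maximization condition passes to the limit $(p,\lambda)\neq0$, where $p$ is affine. Just after $t_s$, the thrust direction $\bar p/\|\bar p\|$ is interior to the pointing cone and is not constant. This forces $p=k\bar p$ for a constant $k\ge0$. By \eqref{eq:moments}, $\sigma$ is neither identically $u_{max}$ nor identically $u_{min}$ on $[0,t_s]$, so $k=\lambda>0$. After renormalization, $p_n\to\bar p$ in $C^1$ and $\lambda_n\to1$. For large $n$ it follows that $u_n=\sigma_nD(p_n)$, and that $\sigma_n=u_{max}$ after any fixed time greater than $t_s$.

\emph{The component normal to the plane.} Let $y$ and $p_y$ be the second coordinates of $r_n$ and $p_n$, and let $M=\max(|p_y|+|\dot p_y|)$. The field $F_\delta$ is symmetric with respect to the plane $y=0$, so
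\[
\ddot y=w\,p_y+O(\delta^2|y|),\qquad \ddot p_y=O\big(\delta^2(|p_y|+|y|)\big).
\]
Here $w(t)\ge0$ is uniformly bounded, and is bounded below by a positive constant on a fixed interval after $t_s$. Since $y$ and $\dot y$ vanish at the final time, $y=O(M)$. Hence $p_y$ is within $O(\delta^2M)$ of an affine function in $C^1$, and $\int wp_y^2\ge C^{-1}M^2$ for a constant $C>0$. On the other hand, two integrations by parts and $|y(0)|+|\dot y(0)|=O(\delta^2)$ give $\int wp_y^2=O(\delta^2M+\delta^2M^2)$. Therefore $M=O(\delta^2)$.

\emph{The switching function.} On any compact subinterval of $[0,t_s)$, $p_n$ lies outside the pointing cone for large $n$, and $S(p_n)=\sca{p_n}{d}+O(\delta^4)$ in $C^1$. By \eqref{eq:chi}, $\sca{\ddot p_n}{d}=\delta^2(\ddot\chi+o(1))$. With \eqref{eq:psin} and $m_n=1+O(\delta)$, this gives affine functions $\ell_n$ such that
\[
\delta^{-2}\Psi_n=\chi+\ell_n+o(1+\|\ell_n\|)\qquad\text{locally uniformly on }[0,t_s).
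\]
After division by $1+\|\ell_n\|$, these functions converge to $k\chi+\ell$, where $k\ge0$, $\ell$ is affine and $(k,\ell)\ne0$. The inequality $\Psi_n(\sigma_n-\bar\sigma)\ge0$ yields
\[
(k\chi+\ell)(\sigma-\bar\sigma)\ge0\qquad\text{a.e.\ on }[0,t_s].
\]
By the choice of $\bar\sigma$, we also have $\chi(\sigma-\bar\sigma)\le0$. Integrating and using \eqref{eq:moments}, we find $\sigma=\bar\sigma$ a.e., whether $k>0$ or $k=0$. The maximization condition now shows that $k\chi+\ell$ is nonnegative where $\chi>0$ and nonpositive where $\chi<0$. So $\ell$ vanishes at two zeros of $\chi$, whence $\ell=0$ and $k>0$. For large $n$, $\Psi_n$ thus has the sign of $\chi$ on any given compact subset of $[0,t_s)\setminus\{\chi=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pointing}]
By Lemma~\ref{le:select}, for every small $\delta>0$ and every initial condition in the open ball of radius $\delta^2$ around $(\bar r_0,\bar v_0)$, the relaxed problem has solutions. All of them satisfy $\|u\|=\sigma$ and contain the sequence of Min and Max arcs of $\bar\sigma$.

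On the last Max arc their vertical acceleration is at least $a_0-o(1)$, and before it they are uniformly close to $\bar r$. By \eqref{eq:above}, they satisfy $z\ge\frac14a_0(t_f-t)^2$. They also satisfy $\|(x,y)\|\le A(t_f-t)^2$. Hence they are admissible for Problem~\ref{pb:2} when $\tan\gamma\le a_0/(4A)$.

Conversely, an admissible trajectory of Problem~\ref{pb:2} with $t_f\le T_0$ is admissible for the relaxed problem. If $t_f>T_0$, then $z(T_0)\ge0$, and two integrations of \eqref{eq:scaled} give $J\ge g_0T_0/4-C$ for small $\delta$, with $C$ independent of $T_0$. For $T_0$ large, this exceeds the optimal relaxed cost. So the two problems have the same solutions. Finally, the amplitude $O(\delta^2)$ of the perturbation is as small as we wish.
\end{proof}

\section{Numerical values}\label{se:num}

The table gives the rounded values of the bounds in Theorem~\ref{th:main}.
\begin{center}
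\begin{tabular}{lcccc}
\hline
 & $R$ (km) & $g_0$ (m/s$^2$) & $3/(4\nu_0)$ (s) & $V_0/2$ (m/s)\\
\hline
Moon & 1737 & 1.62 & 776 & 839\\
Mars & 3390 & 3.71 & 717 & 1773\\
\hline
\end{tabular}
\end{center}
For comparison with case 1, the Apollo powered descents lasted about twelve minutes.

When $u_{min}>0$, the condition of case 3 can be checked on the vehicle alone. The Mars lander of \cite{AP,LHJ} has $T=16573$~N, $q=8.4294$~kg/s, $u_{min}=0.3$, $u_{max}=0.8$, an initial mass of $1905$~kg and a dry mass of $1505$~kg. Each of its flights has $t_f\le159$~s and $A_f\le8.81$~m/s$^2$, so $A_ft_f\le1401$~m/s. From any initial position and velocity, every solution of Problem~\ref{pb:1} for this vehicle that stays above the ground and within its fuel supply is therefore Max-Min-Max. The same vehicle satisfies \eqref{eq:tw} for the value $\theta=45^\circ$ used in \cite{LHJ}, so Theorem~\ref{th:pointing} applies to it once the pointing constraint is imposed.

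\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:b}]
Put the time origin at $t_*$, so that the landing occurs at a time $t_f\le3/4$. Since $\sca{\ddot p}{p}\ge-\nu^2\|p\|^2$, property \eqref{eq:cos} holds. In particular $p\ne0$, and we can write $a=\|p\|\sin\vartheta$ and $b=\|p\|\cos\vartheta$, with $\vartheta$ continuous and $|\vartheta(0)|<\pi/2$. Let $\Gamma=T\|u\|/m$. The angular momentum $j=\rho^2\Omega$ satisfies
\begin{equation}\label{eq:j}
j(t)=\int_t^{t_f}\Gamma\rho\,\frac{b}{\|p\|}\,ds .
\end{equation}
It is therefore enough to prove that $b>0$.

By \eqref{eq:frame}, $\dot\vartheta=(b\alpha+a\beta)/\|p\|^2-\Omega$. The derivative of $b\alpha+a\beta$ is $3\nu^2ab$, whose modulus is at most $\frac32\|p\|^2$. Using \eqref{eq:cos} and \eqref{eq:star}, we obtain
\[
|\dot\vartheta(t)|\le\frac{|\omega|+\frac32\int_0^t\cos^2s\,ds}{\cos^2t}+1=\dot\Theta(t),\qquad \Theta(t)=\Big(|\omega|+\frac{3t}4\Big)\tan t+t .
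\]
By \eqref{eq:star}, $\omega^2+3\sin^2\vartheta(0)\le1$, which implies $|\vartheta(0)|\le1.07\,|\sin\vartheta(0)|$. As $\tan\frac12<0.547$, the Cauchy--Schwarz inequality gives
\[
|\vartheta(0)|+\Theta(\tfrac12)\le\sqrt{1.07^2/3+0.547^2}+\tfrac38\cdot0.547+\tfrac12<1.54<\frac\pi2 .
\]

Suppose that $b$ has a first zero $t'\in(0,t_f]$. Then $t'>1/2$ and $p(t')$ is vertical. Since $\Theta(\frac34)-\Theta(\frac12)<0.955$, on $[t',t_f]$ the angle $\vartheta$ stays within $0.955$ of $\vartheta(t')=\pm\pi/2$. The sign is $+$ because $a(t_f)>0$. Hence $\sin\vartheta\ge\cos0.955>0.57$ on $[t',t_f]$.

We have $\ddot\rho=\Gamma\sin\vartheta-\rho^{-2}+\rho\Omega^2$, and $|\dot\rho|\le\sqrt{2/5}$ by \eqref{eq:sub}. Integration over $[t',t_f]$ gives
\[
\int_{t'}^{t_f}\Gamma\,dt\le\frac{\sqrt{2/5}+1/4}{0.57}<1.55 .
\]
Let $M\ge0$ be the maximum of $-j$ on $[t',t_f]$. By \eqref{eq:b} and Lemma~\ref{le:L}, $\frac{d}{dt}(b/\rho)\ge-2M\|p\|/\rho^3$ on this interval. As $\rho$ is nonincreasing and at least $1$, \eqref{eq:cos} yields
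\[
-\frac{\rho(t)b(t)}{\|p(t)\|}\le2M\int_{t'}^t\frac{\cos s}{\cos t}\,ds\le2M\,\frac{\sin\frac34-\sin\frac12}{\cos\frac34}\le0.56\,M .
\]
Then \eqref{eq:j} gives $M\le1.55\cdot0.56\,M$, so $M=0$. Thus $j(t')\ge0$, and $j\ge0$ on $[0,t']$ by \eqref{eq:j}. Since $a>0$ near $t'$, \eqref{eq:b} shows that $b/\rho$ is nondecreasing just before $t'$. This is impossible, as it is positive there and vanishes at $t'$.
\end{proof}

\end{document}
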